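\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\Kinf}{\mathcal{K}_{\mathrm{inf}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}{\overline{\psi}}
\newcommand{\lo}{\underline{\psi}}
\newcommand{\Hist}{\texttt{Hist-UCB-Transfer}}
\newcommand{\KLT}{\texttt{KL-UCB-Transfer}}

\title{Transfer Learning in Bandits under General Discrepancies:\\ Matching Bounds for Every Adaptive Source Policy}
\author{Claude}
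\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Historical observations can replace part of the exploration of a bandit algorithm when their distribution is known to be close to that of the current rewards. The optimal regret has so far been identified only when closeness is a bound on the difference of means and the number of observations is fixed or concentrated. We remove both restrictions for rewards in $[0,1]$.

The prior data may be collected by any adaptive policy. Source and target may be linked by any closed convex discrepancy, such as a bound on a Kullback--Leibler divergence, on total variation, on a Wasserstein distance or on moments.

We prove a lower bound that depends on the whole law of the prior sample size. One anytime index policy attains it for every source policy, unless the best mean equals one critical value per arm. At that value the bound is still exact, but in general no single algorithm attains it for all sources. For the discrepancy of means, it follows that KL-UCB-Transfer is optimal for every source away from the critical value. We also reduce the remainder in its regret bound from $(\ln T)^{4/5}(\ln\ln T)^{1/5}$ to $\sqrt{\ln T}$, with a sharp constant.
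\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner that performs well on every instance must pull each suboptimal arm a logarithmic number of times \citep{LR85,BK96}. Records from a related task can lower this cost. Such records are usually produced by an earlier decision process, so their number is random, and their distribution only resembles the one the learner faces.

\citet{PMRM26} study this situation for rewards in $[0,1]$. Arm $k$ comes with $N'_k$ adaptively collected observations from a source law $\nu'_k$, whose mean $\mu'_k$ is within a known distance $L_k$ of the mean $\mu_k$ of the target law $\nu_k$. With arm $1$ optimal, their main theorem bounds the expected number of pulls of a suboptimal arm $a$ under \KLT{} by
\begin{equation}\label{eq:previous}
\frac{\E\big[(\ln T-N'_a\,\Kinf(\nu'_a,\mu_1-L_a))_+\big]}{\Kinf(\nu_a,\mu_1)}+O\big((\ln T)^{4/5}(\ln\ln T)^{1/5}\big).
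\end{equation}
Their lower bound agrees with \eqref{eq:previous} when $N'_a$ is concentrated and $\mu'_a\ne\mu_1-L_a$. They ask for the optimal regret without concentration, for the optimal regret at the boundary $\mu'_a=\mu_1-L_a$, and for an algorithm that handles other discrepancies, such as higher moments or the KL divergence.

We answer these three questions. Suppose the learner knows that $(\nu_a,\nu'_a)$ lies in a closed convex set $\cR_a$ containing the diagonal. Except at one critical value of $\mu_1$, we show that the optimal expected number of pulls of arm $a$ is
\begin{equation}\label{eq:main}
\Psi_a(T):=\E\Bigg[\sup_{\substack{(Q,Q')\in\cR_a\\ Q\text{ has mean}\,\ge\,\mu_1}}\frac{\big(\ln T-N'_a\KL(\nu'_a,Q')\big)_+}{\KL(\nu_a,Q)}\Bigg]
\end{equation}
up to $o(\ln T)$, whatever the source policy.

\paragraph{Our contributions}
\begin{enumerate}
\item[(i)] \textbf{Lower bound.} We prove a lower bound for an arbitrary set $\cR_a$, with no condition on the law of $N'_a$ (Theorem~\ref{thm:lower}).
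\item[(ii)] \textbf{Algorithm.} The direct extension of \KLT{} breaks down for total variation. We introduce \Hist, whose definition is the same for all discrepancies (Section~\ref{sec:algo}).
\item[(iii)] \textbf{Regret upper bound.} We analyze it for every closed $\cR_a$ (Theorem~\ref{thm:upper}) and obtain \eqref{eq:main} in the convex case (Corollary~\ref{cor:main}). For moments and the Wasserstein distance $W_1$, the remainder is no larger in order than that of \eqref{eq:previous} (Theorem~\ref{thm:rate}).
\item[(iv)] \textbf{The boundary.} We find the optimal constant at the critical value. For the discrepancy of means, among others, every consistent algorithm misses it for some source (Theorem~\ref{thm:boundary}).
\item[(v)] \textbf{Sharp remainder.} For the unmodified \KLT, the remainder in \eqref{eq:previous} is $O(\sqrt{\ln T})$, also under mild misspecification. The constant we give is attained (Theorem~\ref{thm:sharp}).
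\item[(vi)] \textbf{Multiple sources.} We allow several sources whose sampling decisions depend on one another (Section~\ref{sec:multi}).
\end{enumerate}

\paragraph{Outline} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} sets up the model. Sections~\ref{sec:lower} to~\ref{sec:upper} contain the lower bound, the algorithm and its analysis. Section~\ref{sec:boundary} treats the boundary, Section~\ref{sec:sharp} returns to \KLT, and Section~\ref{sec:multi} covers several sources. Proofs are in the appendix.

\section{Related work and context}\label{sec:related}

Table~\ref{tab:related} lists the settings in which the optimal constant in front of $\ln T$ has been determined under a discrepancy bound.

\begin{table}[h]
\centering\small
\caption{Settings with matching problem-dependent bounds.}\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Rewards & Discrepancy & Prior sample sizes\\
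\midrule
\citet{PMM25} & Gaussian & Means & Deterministic\\
\citet{PMRM26} & $[0,1]$ & Means & Adaptive, concentrated\\
\textbf{This paper} & $[0,1]$ & \textbf{Any closed convex} & \textbf{Adaptive, unrestricted}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Classical multi-armed bandits} For bounded rewards, the bound of \citet{BK96} is attained by DMED and IMED \citep{HT10,HT15} and by KL-UCB \citep{CGMMS13,AJK21,GHMS22}. \citet{PA26} treat wider nonparametric classes. \citet{R26} characterizes the reward classes on which one policy attains the bound everywhere. He also shows that alternatives which merely tie with the best arm can be costly to test against, although consistency does not require testing them. The same distinction underlies Section~\ref{sec:boundary}. These works have no prior data.

\paragraph{Universal tests} Our index uses the multinomial test of \citet{H65} on a partition that grows with the sample, an idea found in \citet{T77}. \citet{RR26} use weak compactness and lower semicontinuity of KL to build sequential tests, and we rely on the same two properties. In Section~\ref{sec:sharp} we compare $\Kinf$ with a mixture martingale, as in \citet{AJK21} and \citet{OJ24}.

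\paragraph{Closest related work} \citet{CL24} and \citet{LFCK26} study offline data with a known bound on the shift of each mean. \citet{PMM25} introduce \KLT{} and prove its optimality for Gaussian rewards and the discrepancy of means. They also give a lower bound for general distances and deterministic sample sizes, so the ratio inside \eqref{eq:main} is due to them. \citet{PMRM26} introduce adaptive sources and prove \eqref{eq:previous}. Their lower bound involves $N'_a$ only through $\E[N'_a]$, and they show that it can be loose.

\paragraph{Gap with the literature} We know of no earlier lower bound that is tight for all adaptive sources, and of no earlier algorithm that is optimal for a nonparametric discrepancy other than that of the means. For the lower bound we apply the likelihood-ratio argument of \citet{LR85} to the joint law of the online and prior counts. For the upper bound the main tool is a transport lemma (Lemma~\ref{lem:transport}), which converts a histogram divergence into a true KL divergence without increasing it.

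\section{Problem formulation}\label{sec:setting}

\subsection{Classical setting}

Let $\cP$ be the set of probability distributions on $[0,1]$, with the weak topology. We write $m(Q)$ for the mean of $Q$, $\delta_x$ for the point mass at $x$, and
\[
\Kinf(P,\mu):=\inf\{\KL(P,Q): Q\in\cP,\ m(Q)\ge\mu\}.
\]
For $\mu<1$ the infimum is attained, and its value is the same under the constraint $m(Q)>\mu$.

There are $K\ge2$ arms, with laws $\nu_k\in\cP$ and means $\mu_k$. Let $N_k(T)$ be the number of pulls of arm $k$ in the first $T$ rounds. In the instance under study, arm $1$ is the unique optimal arm, $\mu_1<1$, and $a$ is a suboptimal arm. With $\Delta_k:=\mu_1-\mu_k$, the regret is $\sum_k\Delta_k\E[N_k(T)]$, so we state our bounds for $\E[N_a(T)]$.

\subsection{Transfer learning setting}

\paragraph{Prior data} Each arm $k$ has two \emph{streams} of i.i.d.\ variables: a target stream with law $\nu_k$ and a source stream with law $\nu'_k\in\cP$ and mean $\mu'_k$. All streams are independent. The $n$-th pull of arm $k$ returns the $n$-th entry of its target stream.

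Before the game, a \emph{source policy} $\pi'$ repeatedly either reads the next entry of a source stream or stops. It decides from the entries it has read and from independent randomization, and it stops almost surely on every instance. It may depend on $T$ in any way. The learner receives the $N'_k=N'_k(T)$ entries read from each source stream. Our algorithms know neither $\pi'$ nor $T$, while our lower bounds hold even if both are known. Constants in $O(\cdot)$ may depend on the instance, but never on $\pi'$.

\paragraph{Discrepancy} The learner knows sets $\cR_k\subset\cP\times\cP$. An instance is \emph{admissible} if $(\nu_k,\nu'_k)\in\cR_k$ for all $k$. We call $\cR_k$ a \emph{convex discrepancy} if it is closed, convex and contains all pairs $(Q,Q)$.

The set $\{d\le L_k\}$, with $L_k\ge0$, is a convex discrepancy whenever $d$ is jointly convex, lower semicontinuous and zero on the diagonal. This covers:
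\begin{itemize}
\item the \emph{discrepancy of means} $|m(Q)-m(Q')|$, and its one-sided version;
\item the moment distance $\max_{j\le r}|\int x^j\,d(Q-Q')|$;
\item the Wasserstein costs $W_p^p$;
\item total variation, KL in either order, and the other $f$-divergences.
\end{itemize}
Intersections of such sets are again convex discrepancies. We define the \emph{critical level} of arm $a$ as
\[
\bar\mu_a:=\max\{m(Q):(Q,\nu'_a)\in\cR_a\}.
\]
For the discrepancy of means, $\bar\mu_a=\min(1,\mu'_a+L_a)$.

\section{Lower bound}\label{sec:lower}

\subsection{Lower bound in the classical setting}

Without prior data, an algorithm with regret $o(T^\alpha)$ on every instance and for every $\alpha>0$ satisfies $\liminf_T\E[N_a(T)]/\ln T\ge1/\Kinf(\nu_a,\mu_1)$ \citep{BK96}. Each law that would make arm $a$ optimal has to be ruled out with evidence $\ln T$.

\subsection{Instance-dependent lower bound in the transfer setting}

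Following \citet{PMRM26}, we call an algorithm \emph{consistent} if $\E[N_k(T)]=o(T^\alpha)$ for every admissible instance, source policy, suboptimal arm $k$ and $\alpha>0$.

Suppose that $N'_a=c\ln T$, with $c\in[0,\infty]$. The online pulls needed to rule out a pair $(Q,Q')$, in units of $\ln T$, are
\[
\phi_a(c;Q,Q'):=\frac{\big(1-c\KL(\nu'_a,Q')\big)_+}{\KL(\nu_a,Q)},
\]
where $0\cdot\infty=\infty\cdot0=0$ and $1/\infty=0$. For $\mu>\mu_a$, and with empty suprema equal to $0$, set
\begin{align*}
\lo_a(c)&:=\sup\{\phi_a(c;Q,Q'):(Q,Q')\in\cR_a,\ m(Q)>\mu_1,\ \KL(\nu_a,Q)+\KL(\nu'_a,Q')<\infty\},\\
\up_a(c,\mu)&:=\sup\{\phi_a(c;Q,Q'):(Q,Q')\in\cR_a,\ m(Q)\ge\mu\},\qquad \up_a(c):=\up_a(c,\mu_1).
\end{align*}
These functions are nonincreasing in $c$, and $\lo_a(c)\le\up_a(c)\le1/(2\Delta_a^2)$ by Pinsker's inequality. As a supremum of continuous functions, $\lo_a$ is lower semicontinuous on $[0,\infty]$.

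We say that the source has \emph{profile $C$ along} an infinite set $\cT$ of horizons if $N'_a/\ln T$ converges in law to $C$ in $[0,\infty]$ as $T\to\infty$ in $\cT$. Since $[0,\infty]$ is compact, every infinite set of horizons has a subset along which a profile exists.

\begin{theorem}\label{thm:lower}
Let the sets $\cR_k$ be arbitrary. For every consistent algorithm, every admissible instance and every source policy with profile $C$ along $\cT$,
\[
\liminf_{T\in\cT}\frac{\E[N_a(T)]}{\ln T}\ge\E\big[\lo_a(C)\big].
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Our upper bound involves $\up_a$, and the next result, proved in Appendix~\ref{app:match}, compares the two functions.

\begin{proposition}\label{prop:match}
Let $\cR_a$ be a convex discrepancy containing $(\nu_a,\nu'_a)$.
\begin{itemize}
\item[(i)] We have $\lo_a(c)=\up_a(c)$ unless $c=\infty$ and $\mu_1=\bar\mu_a$. In that case $\lo_a(\infty)=0$.
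\item[(ii)] For all $c\in[0,\infty]$ and $\mu>\mu_1$, we have $\up_a(c,\mu)\le\lo_a(c)$.
\item[(iii)] For the discrepancy of means, $\up_a(c)=\big(1-c\,\Kinf(\nu'_a,\mu_1-L_a)\big)_+/\Kinf(\nu_a,\mu_1)$.
\end{itemize}
\end{proposition}

\paragraph{Necessary and sufficient condition for an improvement} For a convex discrepancy, $\up_a(0)$ is the classical constant. For $0<c<\infty$, the supremum defining $\up_a(c)$ is that of an upper semicontinuous function on a compact set, so it is attained. Hence $\up_a(c)<\up_a(0)$ if and only if no minimizer $Q$ of $\Kinf(\nu_a,\mu_1)$ satisfies $(Q,\nu'_a)\in\cR_a$. For means this is the known condition $\mu'_a<\mu_1-L_a$.

\section{Algorithm}\label{sec:algo}

\subsection{Algorithm \KLT}

Let $\hat\nu_{k,n}$ be the empirical law of the first $n$ rewards of arm $k$, and $\hat\nu'_k$ that of its prior data. After pulling each arm once, \KLT{} pulls at round $t$ an arm maximizing
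\begin{equation}\label{eq:klt}
U^{\mathrm{KL}}_k(t):=\sup\big\{\mu: n\,\Kinf(\hat\nu_{k,n},\mu)+N'_k\,\Kinf(\hat\nu'_k,\mu-L_k)\le f(t)\big\}.
\end{equation}
Here $n=N_k(t-1)$ and $f(t)=\ln t+\ln\ln t$, and the second term is zero if $N'_k=0$.

For a general $\cR_k$, one might maximize $m(Q)$ over the pairs with $n\KL(\hat\nu_{k,n},Q)+N'_k\KL(\hat\nu'_k,Q')\le f(t)$. This fails for $\cR_k=\{\TV\le L\}$ with $L<1$. If the laws have no atoms, the two samples form disjoint sets $S$ and $S'$, and $Q(S)+Q'(S')\le1+L$ on $\cR_k$. One of the two divergences is then at least $\ln(2/(1+L))$. The confidence set is therefore empty once both sample sizes exceed a constant times $f(t)$, even if $\nu_k=\nu'_k$.

\subsection{Algorithm \Hist}

We compare histograms instead. Split $[0,1]$ into $b_n:=\lceil n^{1/3}\rceil$ intervals of equal length, called bins. For a stream whose first $n\ge1$ entries have empirical law $\hat P_n$, define
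\begin{equation}\label{eq:D}
D_n(Q):=\Bigg(n\sum_{\text{bins }H}\hat P_n(H)\ln\frac{\hat P_n(H)}{Q(H)}-p_n\Bigg)_+,\qquad p_n:=(b_n+1)\ln(n+1),
\end{equation}
and set $D_0:=0$. Write $D_{k,n}$ and $D'_{k,n}$ for this statistic on the target and source streams of arm $k$. Let
\[
U_{k,n}(\beta):=\sup\big\{m(Q):(Q,Q')\in\cR_k,\ D_{k,n}(Q)+D'_{k,N'_k}(Q')\le\beta\big\},
\]
with value $-\infty$ if no pair is feasible. This is a convex program when $\cR_k$ is convex. The index of arm $k$ at round $t$ is $U_k(t):=U_{k,N_k(t-1)}(\ln t)$.

The algorithm also accepts a \emph{margin}, which is a nonincreasing sequence $\varepsilon_t\ge0$ tending to $0$. The choice $\varepsilon_t=0$ suffices everywhere except in Section~\ref{sec:boundary}.

\begin{algorithm}[H]
\caption{\Hist}
\begin{algorithmic}[1]
\State \textbf{Input:} the prior data, the sets $(\cR_k)_k$, a margin (zero by default)
\State In rounds $1,\dots,K$, pull each arm once
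\For{$t=K+1,K+2,\dots$}
\State Let $\ell_t$ be an arm maximizing $N_k(t-1)$
\State Pull an arm maximizing $U_k(t)+\varepsilon_t\mathbf 1(k=\ell_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret upper bound}\label{sec:upper}

The results of this section hold for every margin.

\begin{theorem}\label{thm:upper}
\Hist{} is consistent. If $\cR_a$ is closed, then on every admissible instance $\up_a$ is upper semicontinuous, and for every source policy with profile $C$ along $\cT$,
\[
\limsup_{T\in\cT}\frac{\E[N_a(T)]}{\ln T}\le\E\big[\up_a(C)\big].
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Together with the lower bound, it gives our main result.

\begin{corollary}\label{cor:main}
Let $\cR_a$ be a convex discrepancy, and take an admissible instance with $\mu_1\ne\bar\mu_a$. For every source policy, with $\Psi_a$ as in \eqref{eq:main}:
\begin{itemize}
\item[(i)] every consistent algorithm has $\E[N_a(T)]\ge\Psi_a(T)-o(\ln T)$;
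\item[(ii)] \Hist{} has $\E[N_a(T)]=\Psi_a(T)+o(\ln T)$.
\end{itemize}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:match}, $\lo_a=\up_a$. This bounded function is both lower and upper semicontinuous, hence continuous. Along any set of horizons with a profile $C$, we thus have $\Psi_a(T)/\ln T=\E[\up_a(N'_a/\ln T)]\to\E[\up_a(C)]$. Every infinite set of horizons contains such a set, so Theorems~\ref{thm:lower} and~\ref{thm:upper} give both claims.
\end{proof}

\paragraph{Comparison with the previous lower bound} For the discrepancy of means, $\Psi_a(T)$ is the first term of \eqref{eq:previous}. Thus \eqref{eq:previous} is optimal for every source policy whenever $\mu'_a\ne\mu_1-L_a$, and the concentration condition of \citet{PMRM26} can be dropped.

\paragraph{Comparison with a reduction to means} Replacing a discrepancy by the bound it implies on the means can lose the whole benefit of transfer. Take $\cR_a=\{\TV\le0.15\}$, $\nu_a=\nu'_a=\delta_{1/2}$ and $\mu_1=0.6$. A pair in $\cR_a$ with $m(Q)\ge0.6$ has $Q(\{1/2\})\le0.8$ and $Q'(\{1/2\})\le0.95$. Both bounds are attained by putting the remaining mass at $1$, so
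\[
\up_a(c)=\frac{(1-c\ln(20/19))_+}{\ln(5/4)}.
\]
With $20\ln T$ prior samples, \Hist{} pulls arm $a$ only $o(\ln T)$ times. The implied bound on the means is $L_a=0.15$, and $\mu'_a+L_a>\mu_1$. Any algorithm that is consistent under that bound needs $(1-o(1))\ln T/\ln(5/4)$ pulls, however large $N'_a$ is.

\paragraph{Nonconvex sets} For $c>0$, pairs with an infinite divergence have $\phi_a=0$, so Proposition~\ref{prop:match}(ii) holds for any $\cR_a$. The monotone map $\mu\mapsto\E[\up_a(C,\mu)]$ has at most countably many jumps. Hence, for any closed $\cR_a$ and any almost surely positive profile, Theorems~\ref{thm:lower} and~\ref{thm:upper} match for all but countably many values of $\mu_1$.

\paragraph{Size of the remainder} The next theorem applies to means, to moments and to $W_1$.

\begin{theorem}\label{thm:rate}
Let $\cR_a=\{d\le L_a\}$, where $d\ge0$ is jointly convex, zero on the diagonal, and $\ell$-Lipschitz for $W_1$ in each argument, for some $\ell>0$. On an admissible instance with $d(\nu_a,\nu'_a)<L_a$ and $\mu_1\ne\bar\mu_a$, \Hist{} satisfies, for every source policy,
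\[
\E[N_a(T)]\le\Psi_a(T)+O\big((\ln T)^{4/5}(\ln\ln T)^{1/5}\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:rate}.

\section{The boundary case}\label{sec:boundary}

When $\mu_1=\bar\mu_a$, exact knowledge of $\nu'_a$ would allow arm $a$ to tie with arm $1$, but not to beat it. A small margin in favor of the most pulled arm can exploit this.

\begin{theorem}\label{thm:boundary}
Let $\cR_a$ be a convex discrepancy and fix an admissible instance.
\begin{itemize}
\item[(i)] For every source policy with profile $C$ along $\cT$, there is a margin for which \Hist{} satisfies $\lim_{T\in\cT}\E[N_a(T)]/\ln T=\E[\lo_a(C)]$.
\item[(ii)] Suppose that $\mu_1=\bar\mu_a$. For every consistent algorithm there are deterministic sample sizes with $N'_a/\ln T\to\infty$ for which $\liminf_T\E[N_a(T)]/\ln T\ge\up_a(\infty)$. For these sizes, the optimal constant given by (i) is $0$.
\item[(iii)] For the discrepancy of means, suppose that $\mu'_a=\mu_1-L_a$ and $N'_a\ge(\ln T)^{3/2}$ almost surely. Then the margin $\varepsilon_t=(\ln t)^{-1/5}$ gives $\E[N_a(T)]=O(1)$.
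\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:boundary}. The margin in (i) may depend on the instance and on the source policy. The resulting algorithm remains consistent and keeps all the guarantees of Section~\ref{sec:upper}.

\paragraph{The discrepancy of means} At $\mu'_a=\mu_1-L_a$, Theorem~\ref{thm:lower} and part (i) show that the smallest constant achieved by a consistent algorithm is exactly
\[
\frac{\Pb(C<\infty)}{\Kinf(\nu_a,\mu_1)}.
\]
A logarithmic amount of prior data therefore brings no first-order gain, while any larger amount can remove the logarithmic term. Here $\up_a(\infty)=1/\Kinf(\nu_a,\mu_1)>0$, so by (ii) no consistent algorithm is optimal for all sources. In particular, the condition $\mu_1\ne\bar\mu_a$ cannot be removed from Corollary~\ref{cor:main}.

\section{Sharp remainder and misspecification for \KLT}\label{sec:sharp}

We now return to the index \eqref{eq:klt}, and we no longer assume that the bounds $L_k$ are correct. As in \citet{PMRM26}, the guarantee is expressed through a level
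\[
\mu^\dagger\in(\mu_a,\mu_1],\qquad\mu^\dagger<\mu'_1+L_1.
\]
When $|\mu_1-\mu'_1|<L_1$ one takes $\mu^\dagger=\mu_1$. Put $\kappa:=\Kinf(\nu_a,\mu^\dagger)$ and $\kappa':=\Kinf(\nu'_a,\mu^\dagger-L_a)$. If $\kappa'>0$, let $v$ be the variance of $\ln(1-\lambda^*(X-\mu^\dagger+L_a))$ for $X\sim\nu'_a$, where $\lambda^*$ is the maximizer in the dual formula for $\kappa'$ (Lemma~\ref{lem:kinf}).

\begin{theorem}\label{thm:sharp}
\KLT{} satisfies the following, uniformly over source policies.
\begin{itemize}
\item[(i)] If $\kappa'=0$, then $\E[N_a(T)]\le(\ln T+\ln\ln T)/\kappa+O(1)$.
\item[(ii)] If $\kappa'>0$, then $v<\infty$ and
\[
\E[N_a(T)]\le\frac{\E[(\ln T-N'_a\kappa')_+]}{\kappa}+\bigg(\frac1\kappa\sqrt{\frac{v}{2\pi\kappa'}}+o(1)\bigg)\sqrt{\ln T}.
\]
\end{itemize}
Moreover, there are a well-specified instance with $v>0$ and a deterministic source policy for which (ii), with $\mu^\dagger=\mu_1$, is an equality.
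\end{theorem}
The proof is in Appendix~\ref{app:sharp}. The exponent $4/5$ in \eqref{eq:previous} arises from comparing the indices with a level slightly below $\mu^\dagger$. We compare them with $\mu^\dagger$ itself after a random time, and show that the earlier rounds cost $O(1)$.

\section{Extension to multiple dependent sources}\label{sec:multi}

Let each arm $k$ have $J$ source streams, with laws $\nu'_k=(\nu_k^{(1)},\dots,\nu_k^{(J)})$. One policy reads all of them, so the counts $N'_k=(N_k^{(1)},\dots,N_k^{(J)})$ may be dependent. For example, each source game may have been warm-started from the previous ones. \citet{PMRM26} assume instead that the source games are independent.

Now $\cR_k\subset\cP^{1+J}$ and $c\in[0,\infty]^J$, and a convex discrepancy contains all tuples $(Q,\dots,Q)$. Every source term in $\phi_a$, $\lo_a$, $\Psi_a$ and the two indices is replaced by its sum over the sources. For $I\subset\{1,\dots,J\}$, let
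\[
\cR_a^I:=\{(Q,Q')\in\cR_a:Q^{(j)}=\nu_a^{(j)}\text{ for all }j\in I\},\qquad\bar\mu_a^I:=\max_{\cR_a^I}m(Q).
\]

\begin{theorem}\label{thm:multi}
With $J$ sources, Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:boundary}(i) remain true. So does Corollary~\ref{cor:main}, provided that $\mu_1\ne\bar\mu_a^I$ for all $I$. Moreover, let $\mu^\dagger\in(\mu_a,\mu_1]$ satisfy $\mu^\dagger<\min_j(\mu_1^{(j)}+L_1^{(j)})$, and put $\kappa_j:=\Kinf(\nu_a^{(j)},\mu^\dagger-L_a^{(j)})$. Then \KLT{} satisfies
\[
\E[N_a(T)]\le\frac{\E\big[(\ln T-\sum_jN_a^{(j)}\kappa_j)_+\big]}{\Kinf(\nu_a,\mu^\dagger)}+O(\sqrt{\ln T}).
\]
\end{theorem}
The corresponding proofs in the appendix are written for $J$ sources, and the proof of Corollary~\ref{cor:main} is unchanged.

\section{Conclusion}

We have determined the first-order regret of transfer from an adaptive source, for bounded rewards and every convex discrepancy. One algorithm attains it away from the critical level. At that level the optimal constant is known, but the optimal algorithm in general depends on the source.

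Several questions remain. For total variation and KL we have no rate for the $o(\ln T)$ term. We have not studied the cost of computing the index or its empirical behavior, and the histogram penalty and the margin may both be expensive at short horizons. Finally, our results do not cover discrepancies that couple different arms.

\appendix

\section{Useful lemmas}

We collect the known results that we use. Throughout the appendix, $A$ denotes a constant that may change from line to line and depends neither on $T$ nor on $\pi'$.

The space $\cP$ is compact and $W_1$ metrizes its topology. The map $Q\mapsto\KL(P,Q)$ is convex and lower semicontinuous, and
\[
|m(P)-m(Q)|\le W_1(P,Q)\le\TV(P,Q)\le\sqrt{\KL(P,Q)/2}.
\]
If $Q\ge\varphi P$ as measures, for a positive function $\varphi$, then $\KL(P,Q)\le-\int\ln\varphi\,dP$. For $\lambda\in[0,1]$ and $R\in\cP$,
\begin{align}
\KL(P,(1-\lambda)Q+\lambda P)&\le(1-\lambda)\KL(P,Q),\label{eq:mix1}\\
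\KL(P,(1-\lambda)Q+\lambda R)&\le\KL(P,Q)-\ln(1-\lambda).\label{eq:mix2}
\end{align}
In the next three lemmas, $X_1,X_2,\dots$ is a stream with law $P$ and empirical laws $\hat P_n$.

\begin{lemma}[\citealp{CT06}, Chapter 11; \citealp{M90}]\label{lem:types}
For a partition into $b$ bins, the histogram of $\hat P_n$ takes at most $(n+1)^{b-1}$ values. Each value $q$ has probability at most $e^{-n\KL(q,p)}$, where $p$ is the histogram of $P$. Moreover, $\Pb(W_1(\hat P_n,P)>x)\le2e^{-2nx^2}$ for all $x>0$.
\end{lemma}
The last bound is the Dvoretzky--Kiefer--Wolfowitz inequality, since $W_1$ is at most the uniform distance between distribution functions.

\begin{lemma}[\citealp{HT10,HT15,GHMS22}]\label{lem:kinf}
For $\mu\in(0,1)$,
\[
\Kinf(P,\mu)=\max_{0\le\lambda\le1/(1-\mu)}\E\big[\ln(1-\lambda(X_1-\mu))\big],
\]
with a maximizer $\lambda^*$ such that $\E[1/(1-\lambda^*(X_1-\mu))]\le1$. The map $\mu\mapsto\Kinf(P,\mu)$ is continuous and nondecreasing on $(-\infty,1)$. For $0<\epsilon<\mu<1$, we have $\Kinf(P,\mu-\epsilon)\le(\Kinf(P,\mu)-2\epsilon^2)_+$.
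\end{lemma}

\begin{lemma}[\citealp{CO96}]\label{lem:portfolio}
Let $\mu\in(0,1)$. Let $V_n$ be the average of $\prod_{i\le n}(1-\lambda(X_i-\mu))$ when $(1-\mu)\lambda$ has the $\mathrm{Beta}(1/2,1/2)$ law. Then $\exp(n\Kinf(\hat P_n,\mu))\le2\sqrt{n+1}\,V_n$ for all $n$.
\end{lemma}
This is the regret bound of the universal portfolio on two assets with returns $1$ and $(1-X_i)/(1-\mu)$. If $\mu\le m(P)$, then $V_n$ is a nonnegative supermartingale with $V_0=1$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The first two lemmas concern the statistic \eqref{eq:D} on one stream with law $P$. Both hold for all sample sizes at once, so they apply to adaptively chosen sizes. Let $\rho(x):=((1+\ln x)/x)^{1/4}$. On $[1,\infty)$ this function is nonincreasing and at most $1$, and $\rho(x)^8\le4/x$.

\begin{lemma}\label{lem:cover}
We have $\E[\exp(\sup_{n\ge0}D_n(P))]\le2$.
\end{lemma}

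\begin{lemma}\label{lem:transport}
There is a random variable $\xi\ge1$, depending only on the stream and with all moments finite, such that the following holds. For all $n\ge1$ and all $Q$ with $D_n(Q)<\infty$, some $\tilde Q\in\cP$ satisfies
\[
n\KL(P,\tilde Q)\le D_n(Q)\qquad\text{and}\qquad W_1(Q,\tilde Q)\le\xi\rho(n).
\]
In particular, by Pinsker's inequality,
\begin{equation}\label{eq:crude}
m(Q)\le m(P)+\xi\rho(n)+\sqrt{D_n(Q)/(2n)}.
\end{equation}
\end{lemma}

Write $\xi_k$ for this variable on the target stream of arm $k$ and, when $J=1$, $\xi'_k$ for the one on its source stream. Define
\[
B_k(\beta,\mu):=\sup\{n\ge1:U_{k,n}(\beta)\ge\mu\},
\]
with value $0$ if there is no such $n$. It does not depend on the margin. Each value of $N_k(t-1)$ occurs at most once among the rounds in which $k$ is pulled, and $U_{k,n}$ is nondecreasing. Hence at most $B_k(\ln T,\mu)$ rounds $t\in(K,T]$ pull arm $k$ while $U_k(t)\ge\mu$.

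\begin{lemma}\label{lem:count}
(i) For $\mu>\mu_k$ and $\beta\ge0$, we have $B_k(\beta,\mu)\le A(\beta+\xi_k^8)$, where $A$ depends only on $\mu-\mu_k$.

(ii) Let $\cR_a$ be closed and $\mu>\mu_a$. Then $\up_a(\cdot,\mu)$ is upper semicontinuous, and for a source with profile $C$ along $\cT$,
\[
\limsup_{T\in\cT}\frac{\E[B_a(\ln T,\mu)]}{\ln T}\le\E[\up_a(C,\mu)].
\]
\end{lemma}

\begin{lemma}\label{lem:decomp}
For every margin, \Hist{} has regret $O(\ln T)$ on every admissible instance. If arm $1$ is the unique optimal arm, then $\E[N_a(T)]\le\E[B_a(\ln T,\mu_1+\varepsilon_T)]+O(1)$. The constants may depend on the margin.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consistency is the first claim of Lemma~\ref{lem:decomp}. Since $B_a(\ln T,\mu_1+\varepsilon_T)\le B_a(\ln T,\mu_1)$, the rest follows from its second claim and from Lemma~\ref{lem:count}(ii) with $\mu=\mu_1$.
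\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $k_n$ be the divergence between the histograms of $\hat P_n$ and $P$. Lemma~\ref{lem:types} gives $\E[e^{nk_n}]\le(n+1)^{b_n-1}$. Therefore
\[
\E\Big[\sup_ne^{D_n(P)}\Big]\le1+\sum_{n\ge1}\E[e^{nk_n-p_n}]\le1+\sum_{n\ge1}(n+1)^{-2},
\]
which is less than $2$.\qed

\subsection{Proof of Lemma~\ref{lem:transport}}

Let $\zeta:=\sup_nW_1(\hat P_n,P)/\rho(n)^2$. For $x\ge1$, Lemma~\ref{lem:types} gives
\[
\Pb(\zeta>x)\le\sum_{n\ge1}2e^{-2x^2(1+\ln n)}\le4e^{-2x^2},
\]
so $\zeta$ has all moments. Now fix the sample, $n$ and $Q$. Let $k<\infty$ be the divergence between the histograms of $\hat P_n$ and $Q$. Let $(X,Y)$ be an optimal $W_1$ coupling of $\hat P_n$ and $P$, and write $\mathsf E$ for expectation under it. Put $M:=4/\rho(n)\ge4$. We modify $Q$ in four steps.

\emph{Step 1: move the mass of each nonempty bin onto the sample.} On a bin $H$ with $\hat P_n(H)>0$, set $g:=Q(H)/\hat P_n(H)>0$. Let $Q^\perp$ be the restriction of $Q$ to the other bins, and $Q_1:=g\hat P_n+Q^\perp$. Since $Q_1$ and $Q$ have the same histogram, $W_1(Q,Q_1)\le1/b_n$. Also $\mathsf E[g(X)]\le1$ and $k=-\mathsf E[\ln g(X)]$.

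\emph{Step 2: transport a truncated part along the coupling.} Let $h:=\min(g,M)$ and $\varphi(Y):=\mathsf E[h(X)\mid Y]$. Define the probability measure
\[
Q_2:=\varphi P+(g-h)\hat P_n+Q^\perp.
\]
Then $W_1(Q_1,Q_2)\le\mathsf E[h(X)|X-Y|]\le4\zeta\rho(n)$. Since $Q_2\ge\varphi P$, Jensen's inequality gives
\[
\KL(P,Q_2)\le-\mathsf E[\ln\varphi(Y)]\le-\mathsf E[\ln h(X)]=k+\mathsf E\big[(\ln(g(X)/M))_+\big].
\]
For $u\ge M\ge4$ we have $\ln(u/M)\le u/(eM)\le(u-1-\ln u)/M$. The last expression is nonnegative for all $u>0$. The final expectation is thus at most $(\mathsf E[g(X)]-1+k)/M\le k/M$, and $\KL(P,Q_2)\le(1+1/M)k$.

\emph{Step 3: remove the factor $1+1/M$.} Let $Q_3:=(1-1/M)Q_2+P/M$. Then $W_1(Q_2,Q_3)\le\rho(n)/4$, and $k_3:=\KL(P,Q_3)\le k$ by \eqref{eq:mix1}.

\emph{Step 4: remove the penalty.} Let $\eta:=p_n/n$, $\lambda:=\eta/\max(\eta,k_3)$ and $\tilde Q:=(1-\lambda)Q_3+\lambda P$. By \eqref{eq:mix1},
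\[
\KL(P,\tilde Q)\le(k_3-\eta)_+\le D_n(Q)/n.
\]
By Pinsker's inequality, $W_1(Q_3,\tilde Q)\le\lambda\sqrt{k_3/2}\le\sqrt{\eta/2}$.

Both $1/b_n$ and $\sqrt\eta$ are $O(n^{-1/3}\sqrt{\ln(n+1)})$, hence $O(\rho(n))$. Adding the four distances proves the lemma with $\xi=4\zeta+A$, for a universal constant $A\ge1$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

(i) If $U_{k,n}(\beta)\ge\mu$, then \eqref{eq:crude} gives $\mu-\mu_k\le\xi_k\rho(n)+\sqrt{\beta/(2n)}$. One of the two terms is at least $(\mu-\mu_k)/2$. So $n\le4(2\xi_k/(\mu-\mu_k))^8$ or $n\le2\beta/(\mu-\mu_k)^2$.

(ii) Fix $c\in[0,\infty]^J$ and a real number $x>\up_a(c,\mu)$, and let $S:=\{j:c_j>0\}$. We claim that there are $\gamma>0$ and an open neighborhood $\mathcal O$ of $c$ for which the following system has no solution:
\begin{equation}\label{eq:system}
\begin{gathered}
c'\in\mathcal O,\qquad(Q,Q')\in\cR_a,\qquad m(Q)\ge\mu-\gamma,\\
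W_1(Q,\tilde Q)\le\gamma,\qquad W_1(Q^{(j)},\tilde Q^{(j)})\le\gamma\ \text{ for }j\in S,\\
x\KL(\nu_a,\tilde Q)+\sum_{j\in S}c'_j\KL(\nu_a^{(j)},\tilde Q^{(j)})\le1.
\end{gathered}
\end{equation}
Otherwise, take solutions with $\gamma\to0$ and $c'\to c$. Since $\cR_a$ is compact, a subsequence of the tuples converges to some $(Q,Q')\in\cR_a$ with $m(Q)\ge\mu$. The laws with a tilde have the same limits. Lower semicontinuity gives
\[
x\KL(\nu_a,Q)+\sum_jc_j\KL(\nu_a^{(j)},Q^{(j)})\le1.
\]
This includes coordinates with $c_j=\infty$, where the limiting divergence must vanish. As $\KL(\nu_a,Q)>0$, we obtain $x\le\up_a(c,\mu)$, a contradiction. The claim follows.

Taking each law with a tilde equal to the one without shows that $\up_a(c',\mu)\le x$ for $c'\in\mathcal O$. This is upper semicontinuity.

Shrink $\mathcal O$ so that the coordinates in $S$ are bounded away from $0$ on it. Put $Y_T:=B_a(\ln T,\mu)/\ln T$ and $C_T:=N'_a/\ln T$. Suppose that $Y_T>x$ and $C_T\in\mathcal O$. Then, for some $n>x\ln T$, a tuple with $m(Q)\ge\mu-\gamma$ is feasible for $U_{a,n}(\ln T)$. Apply Lemma~\ref{lem:transport} to the target stream and to the sources in $S$. The result solves \eqref{eq:system} unless one of the errors $\xi\rho(\cdot)$ exceeds $\gamma$. All the sample sizes involved are at least a positive constant times $\ln T$, so
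\begin{equation}\label{eq:local}
\Pb(Y_T>x,\ C_T\in\mathcal O)\to0.
\end{equation}

Take a subsequence of $\cT$ along which $\E[Y_T]$ tends to its upper limit and $(Y_T,C_T)$ converges in law to some $(Y,C)$ in $[0,\infty]^{1+J}$. By \eqref{eq:local} and the portmanteau theorem, the open set $(x,\infty]\times\mathcal O$ does not meet the support of $(Y,C)$. Since $c$ and $x$ were arbitrary, every point $(y,c)$ of the support satisfies $y\le\up_a(c,\mu)$. By (i), the $Y_T$ are uniformly integrable. Thus $\lim\E[Y_T]=\E[Y]\le\E[\up_a(C,\mu)]$.\qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

Let arm $1$ be optimal, not necessarily uniquely. Let $Z$ be the sum, over its $1+J$ streams, of $\sup_nD_n$ evaluated at the true law. Independence and Lemma~\ref{lem:cover} give $\E[e^Z]\le2^{1+J}$. For $t\ge e^Z$ the true tuple $(\nu_1,\nu'_1)$ is feasible, so $U_1(t)\ge\mu_1$.

We may assume that some arm is suboptimal. Let $\Delta$ be the smallest positive gap, choose $t_0>K$ with $\varepsilon_{t_0}\le\Delta/2$, and put $\tau_0:=\max(t_0,e^Z)$. A suboptimal arm $k$ pulled at a round $t\ge\tau_0$ has $U_k(t)\ge\mu_1-\Delta/2$. By Lemma~\ref{lem:count}(i), for every $t\le T$,
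\begin{equation}\label{eq:total}
\sum_{k:\Delta_k>0}N_k(t)\le\Xi+A\ln t,\qquad\Xi:=\tau_0+A\sum_k\xi_k^8.
\end{equation}
The variable $\Xi$ is integrable and depends neither on $T$ nor on $\pi'$. This proves the first claim.

Now let arm $1$ be the unique optimal arm. Choose $t_1$ such that $A\ln t<t/4-1/2$ for $t\ge t_1$, and put $\tau:=4\Xi+t_1$. For $t\ge\tau$, the right side of \eqref{eq:total} is less than $(t-1)/2$, so $\ell_t=1$. Pulling $a$ at such a round $t\le T$ requires $U_a(t)\ge U_1(t)+\varepsilon_t\ge\mu_1+\varepsilon_T$. Hence $N_a(T)\le\tau+B_a(\ln T,\mu_1+\varepsilon_T)$.\qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{lemma}\label{lem:lip}
Let $\cR_a$ be a convex discrepancy and $\mu_1\ne\bar\mu_a$. There is $h_0\in(0,\Delta_a/2]$ such that $\up_a(c,\mu_1-h)\le\up_a(c)+Ah$ for all $c\in[0,\infty)$ and $h\in[0,h_0]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
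Let $T$ be large, and put
\[
\beta:=\ln T,\qquad c:=N'_a/\beta,\qquad n_*:=\beta^{4/5}(\ln\beta)^{1/5},\qquad\gamma:=(\xi_a+\xi'_a)\rho(n_*).
\]
Then $\beta\,\E[\gamma]=O(n_*)$. Let also $s:=L_a-d(\nu_a,\nu'_a)>0$, $\theta:=\min(1,L_a/\ell)$ and $h:=(1+\ell/s)\gamma$.

Suppose that $n\ge n_*$ and $U_{a,n}(\beta)\ge\mu_1$. We construct $(R,R')\in\cR_a$ with
\begin{equation}\label{eq:repair}
m(R)\ge\mu_1-h,\qquad n\KL(\nu_a,R)+N'_a\KL(\nu'_a,R')\le\beta+n_*\ln(1/\theta).
\end{equation}
Choose a feasible pair $(Q,Q')$ with $m(Q)\ge\mu_1-\rho(n_*)$, and let $\tilde Q$ be given by Lemma~\ref{lem:transport}. Since $\xi'_a\ge1$, we have $m(\tilde Q)\ge\mu_1-\gamma$.

\emph{Case 1: $N'_a<n_*$.} Take $R:=\tilde Q$ and $R':=(1-\theta)\tilde Q+\theta\nu'_a$. Then $d(R,R')\le\ell\theta\le L_a$ and $\KL(\nu'_a,R')\le\ln(1/\theta)$, which gives \eqref{eq:repair}.

\emph{Case 2: $N'_a\ge n_*$.} Apply Lemma~\ref{lem:transport} to $Q'$ as well, so that $d(\tilde Q,\tilde Q')\le L_a+\ell\gamma$. Take
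\[
(R,R'):=(1-\lambda)(\tilde Q,\tilde Q')+\lambda(\nu_a,\nu'_a),\qquad\lambda:=\frac{\ell\gamma}{s+\ell\gamma}.
\]
Convexity gives $d(R,R')\le L_a$. The mean drops by at most $\lambda\le\ell\gamma/s$, and neither divergence increases, by \eqref{eq:mix1}. This gives \eqref{eq:repair}.

If $h\le h_0$, then $\KL(\nu_a,R)\ge\Delta_a^2/2$. So \eqref{eq:repair} and Lemma~\ref{lem:lip} yield
\[
n\le\beta\,\up_a(c,\mu_1-h)+An_*\le\beta\,\up_a(c)+A(\beta h+n_*).
\]
If $h>h_0$, Lemma~\ref{lem:count}(i) gives $n\le A(\beta h/h_0+\xi_a^8)$. In all cases,
\[
B_a(\beta,\mu_1)\le\beta\,\up_a(c)+A(n_*+\beta\gamma+\xi_a^8).
\]
Take expectations and apply Lemma~\ref{lem:decomp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}

Let $h$ be small and $(Q,Q')\in\cR_a$ with $m(Q)\ge\mu_1-h$. Then $\KL(\nu_a,Q)\ge k_*:=\Delta_a^2/2$. Mix this pair with a fixed $(R,R')\in\cR_a$ such that $m(R)>\mu_1$, giving the latter the weight $\lambda:=h/(m(R)-\mu_1)\le1/2$. The new target mean is at least $\mu_1$. By \eqref{eq:mix2}, each divergence grows by at most $2\lambda$. Thus $\phi_a$ decreases by at most $2\lambda/k_*^2+2c\lambda/k_*$. If $R'=\nu'_a$, the second term can be omitted, by \eqref{eq:mix1}.

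If $\bar\mu_a>\mu_1$, we can take $R'=\nu'_a$, and the lemma follows. If $\bar\mu_a<\mu_1$, the compact set of pairs in $\cR_a$ with $m(Q)\ge(\bar\mu_a+\mu_1)/2$ contains none with $Q'=\nu'_a$. So $\KL(\nu'_a,Q')\ge k_0$ on it, for some $k_0>0$. For small $h$ and $c\ge1/k_0$, this gives $\up_a(c,\mu_1-h)=0$. For $c<1/k_0$, take $(R,R')=(\delta_1,\delta_1)$.\qed

\section{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

(i) By Lemma~\ref{lem:count}(ii) and Proposition~\ref{prop:match}(ii), there are integers $T_1<T_2<\cdots$ such that
\[
\frac{\E[B_a(\ln T,\mu_1+1/i)]}{\ln T}\le\E[\lo_a(C)]+\frac1i\qquad\text{for all }T\in\cT,\ T\ge T_i.
\]
The left side does not depend on the margin. Set $\varepsilon_t:=1/i$ for $T_i\le t<T_{i+1}$, and $\varepsilon_t:=1$ for $t<T_1$. Lemma~\ref{lem:decomp} gives the upper bound and consistency. Theorem~\ref{thm:lower} then gives the lower bound.

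(ii) For each integer $i\ge1$, consider the source that reads $\lceil i\ln T\rceil$ samples of arm $a$ and nothing else. We have $\lo_a(i)=\up_a(i)\ge\up_a(\infty)$. By Theorem~\ref{thm:lower}, there are $T_1<T_2<\cdots$ such that, under the $i$-th source, $\E[N_a(T)]/\ln T\ge\up_a(\infty)-1/i$ for all $T\ge T_i$. The policy that uses the $i$-th source when $T_i\le T<T_{i+1}$ has the required properties. Its profile is $C=\infty$, and $\lo_a(\infty)=0$ by Proposition~\ref{prop:match}(i).

(iii) Let $\beta:=\ln T$ be large, so that $\rho(N'_a)\le\beta^{-1/4}$. Applying \eqref{eq:crude} to the source stream gives, for all $n$,
\[
U_{a,n}(\beta)\le L_a+\mu'_a+(\xi'_a+1)\beta^{-1/4}=\mu_1+(\xi'_a+1)\beta^{-1/4}.
\]
Hence $B_a(\beta,\mu_1+\beta^{-1/5})=0$ unless $\xi'_a+1\ge\beta^{1/20}$. This event is independent of $\xi_a$, and it has probability $O(1/\beta)$ by Markov's inequality for the twentieth moment. On it we use $B_a(\beta,\mu_1)\le A(\beta+\xi_a^8)$. Lemma~\ref{lem:decomp} concludes.\qed

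\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Consider a stream with law $P$ and a level $\mu\in(m(P),1)$. Its \emph{dual walk} is $S_n:=\sum_{i\le n}Y_i$, where $Y_i:=\ln(1-\lambda^*(X_i-\mu))$. With $k:=\Kinf(P,\mu)>0$, Lemma~\ref{lem:kinf} gives
\begin{equation}\label{eq:walk}
n\Kinf(\hat P_n,\mu)\ge S_n,\qquad\E[Y_1]=k,\qquad Y_1\le-\ln(1-\mu),\qquad\E[e^{-Y_1}]\le1.
\end{equation}
The last two bounds show that $\sigma^2:=\operatorname{Var}(Y_1)$ is finite.

\begin{lemma}\label{lem:exp}
For every stream and every $u<m(P)$, we have $\E[\exp(\sup_nn\Kinf(\hat P_n,u))]<\infty$.
\end{lemma}

\begin{lemma}\label{lem:renewal}
For $\mu\in(m(P),1)$ and all real $x$, we have $\sum_{n\ge1}\Pb(n\Kinf(\hat P_n,\mu)\le x)\le x_+/k+A$, where $A$ depends only on $P$ and $\mu$.
\end{lemma}

\begin{lemma}\label{lem:stopped}
Let $N$ be the number of entries read from a source stream. For $\mu\in(m(P),1)$, there is a random variable $F\ge0$ such that
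\[
N\Kinf(\hat P_N,\mu)\ge\min(Nk,\ln T)-F,\qquad\E[F]\le\Big(\frac{\sigma}{\sqrt{2\pi k}}+o(1)\Big)\sqrt{\ln T},
\]
uniformly over source policies.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp} and of the last claim of Theorem~\ref{thm:multi}]
Fix $u\in(\mu_a,\mu^\dagger)$, and let
\[
Z:=\sup_nn\Kinf(\hat\nu_{1,n},u),\qquad Z':=\sum_j\sup_nn\Kinf(\hat\nu^{(j)}_{1,n},\mu^\dagger-L_1^{(j)}).
\]
By Lemma~\ref{lem:exp} and the independence of the streams, $\tau_1:=K+e^{Z+Z'}$ is integrable. For $t\ge\tau_1$ we have $U_1^{\mathrm{KL}}(t)\ge u$.

Let $V_n$ be the supermartingale of Lemma~\ref{lem:portfolio} for the target stream of arm $1$ at level $\mu^\dagger$. Put $V^*:=\sup_nV_n$ and $\tau_2:=(2V^*e^{Z'})^2$. Ville's inequality gives $\E[\ln V^*]\le1$, so $\E[\ln\tau_2]<\infty$. For $t\ge\tau_2$ and $n<t$,
\[
n\Kinf(\hat\nu_{1,n},\mu^\dagger)+Z'\le\ln(2\sqrt t\,V^*)+Z'\le\ln t.
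\]
Thus $U_1^{\mathrm{KL}}(t)\ge\mu^\dagger$ for $t\ge\max(\tau_1,\tau_2)$.

Let $\Gamma:=\sum_jN_a^{(j)}\Kinf(\hat\nu_a^{(j)},\mu^\dagger-L_a^{(j)})$. Arm $a$ is pulled only when its index is at least that of arm $1$. Split the rounds at $\tau_1$ and $\max(\tau_1,\tau_2)$. Using $f(t)\le2\ln t$ and the continuity of $\Kinf$,
\[
N_a(T)\le\tau_1+\#\{n\ge1:n\Kinf(\hat\nu_{a,n},u)\le2\ln\tau_2\}+\#\{n\ge1:n\Kinf(\hat\nu_{a,n},\mu^\dagger)\le f(T)-\Gamma\}.
\]
The pair $(\tau_2,\Gamma)$ is independent of the target stream of arm $a$. Conditioning on it and applying Lemma~\ref{lem:renewal} twice, we get
\[
\E[N_a(T)]\le\frac{\E[(\ln T-\Gamma)_+]+\ln\ln T}{\kappa}+O(1).
\]
Since $\Gamma\ge0$, this proves (i). Now apply Lemma~\ref{lem:stopped} to each source with $\kappa_j>0$, and put $F_j:=0$ for the others. Then
\[
(\ln T-\Gamma)_+\le\Big(\ln T-\sum_j\min(N_a^{(j)}\kappa_j,\ln T)\Big)_++\sum_jF_j=\Big(\ln T-\sum_jN_a^{(j)}\kappa_j\Big)_++\sum_jF_j.
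\]
Taking expectations proves (ii) and the bound in Theorem~\ref{thm:multi}.
\end{proof}

\begin{proof}[Proof that (ii) is attained]
Take two arms with $\nu_1=\nu'_1=\delta_{3/4}$, $\nu_2=\delta_{1/4}$, $\nu'_2=\mathrm{Bernoulli}(1/4)$ and $L_1=L_2=1/4$. For $x\le\mu<1$ we have $\Kinf(\delta_x,\mu)=\ln\frac{1-x}{1-\mu}$, and $\Kinf(\mathrm{Bernoulli}(x),\mu)$ is the binary divergence $\mathrm{kl}(x,\mu)$. Hence $\kappa=\ln3$, $\kappa'=\mathrm{kl}(1/4,1/2)$, $\lambda^*=1$ and $v=\frac3{16}\ln^23$. Let $N'_1=0$ and $N'_2=n_0:=\lceil\ln T/\kappa'\rceil$. The first term in (ii) is then zero.

By the upper bound, $N_2(T)\le T/4$ with probability tending to one. On this event, for large $T$, the last round $t$ in which arm $1$ is pulled has $N_1(t-1)\ge T/2$. At that round,
\[
U_2^{\mathrm{KL}}(t)\le U_1^{\mathrm{KL}}(t)\le1-\tfrac14e^{-2f(T)/T}<\tfrac34+T^{-1/2}.
\]
The constraint in \eqref{eq:klt} therefore fails for arm $2$ at this last level, so
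\[
(\kappa+o(1))N_2(T)\ge\ln(T/2)-n_0\Kinf(\hat\nu'_2,\tfrac12+T^{-1/2}).
\]
Let $\hat p$ be the mean of $\hat\nu'_2$. By a Taylor expansion of $\mathrm{kl}$, the right side equals $n_0(\hat p-\frac14)\ln3$ plus a term bounded in probability. Divided by $\sqrt{n_0}$, it converges in law to $\mathcal N(0,v)$. Since $N_2(T)\ge0$, Fatou's lemma gives $\liminf\kappa\,\E[N_2(T)]/\sqrt{n_0}\ge\sqrt{v/(2\pi)}$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}

If $u\le0$, the supremum is zero. Otherwise choose $\epsilon>0$ with $u+\epsilon<m(P)$. Lemmas~\ref{lem:kinf} and~\ref{lem:portfolio} at level $u+\epsilon$ give
\[
\sup_ne^{n\Kinf(\hat P_n,u)}\le1+\sum_{n\ge1}2\sqrt{n+1}\,e^{-2n\epsilon^2}V_n.
\]
The right side is integrable because $\E[V_n]\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:renewal}}

By \eqref{eq:walk}, it suffices to count the $n$ with $S_n\le x_+$. Let $\tau$ be the first $n$ with $S_n>x_+$. Wald's identity at $\min(\tau,n)$, followed by $n\to\infty$, gives $k\E[\tau]\le x_+-\ln(1-\mu)$. By the strong Markov property, the expected count after $\tau$ is at most
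\[
\sum_{n\ge1}\Pb(S_n\le0)\le\sum_{n\ge1}\E[e^{-Y_1/2}]^n.
\]
We have $\E[e^{-Y_1/2}]\le\E[e^{-Y_1}]^{1/2}\le1$. Equality throughout would force $Y_1=0$ almost surely, contradicting $k>0$. The series therefore converges.\qed

\subsection{Proof of Lemma~\ref{lem:stopped}}

Let $n_0:=\lceil\ln T/k\rceil$, $M_n:=nk-S_n$ and $G:=\sup_{n\ge n_0}(S_{n_0}-S_n)$. Then
\[
S_N\ge S_{\min(N,n_0)}-G\ge\min(Nk,\ln T)-F,\qquad F:=(M_{\min(N,n_0)})_++G.
\]
By \eqref{eq:walk} and Ville's inequality, $\Pb(G>x)\le e^{-x}$, so $\E[G]\le1$.

Consider the filtration generated by the first $n$ entries of this stream, all other source streams, and the randomization of $\pi'$. For it, $N$ is a stopping time and $(M_n)_+$ is a submartingale. Hence $\E[F]\le\E[(M_{n_0})_+]+1$, a bound that does not involve $\pi'$. The variables $M_{n_0}/\sqrt{n_0}$ are bounded in $L^2$, so the central limit theorem gives $\E[(M_{n_0})_+]/\sqrt{n_0}\to\sigma/\sqrt{2\pi}$.\qed

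\section{Proof of Proposition~\ref{prop:match}}\label{app:match}

Fix $c\in[0,\infty]^J$ and let $I:=\{j:c_j=\infty\}$. The function $\phi_a(c;\cdot)$ vanishes on $\cR_a\setminus\cR_a^I$. The set $\cR_a^I$ is compact, convex and contains $(\nu_a,\nu'_a)$. There are three cases.

\emph{Case 1: $\bar\mu_a^I<\mu_1$.} Then $\lo_a(c)=\up_a(c)=0$.

\emph{Case 2: $\bar\mu_a^I=\mu_1$.} Then $\lo_a(c)=0$, and $\up_a(c,\mu)=0$ for $\mu>\mu_1$.

\emph{Case 3: $\bar\mu_a^I>\mu_1$.} Mix a tuple attaining $\bar\mu_a^I$ with a small amount of $(\nu_a,\nu'_a)$. This gives $(R,R')\in\cR_a^I$ with $m(R)>\mu_1$ and all divergences finite. Let $(Q,Q')\in\cR_a^I$ with $m(Q)\ge\mu_1$. For $\lambda\in(0,1)$, the tuple $(1-\lambda)(Q,Q')+\lambda(R,R')$ is allowed in the definition of $\lo_a$. Its divergences vanish in the coordinates of $I$. In the other coordinates they exceed those of $(Q,Q')$ by at most $-\ln(1-\lambda)$, by \eqref{eq:mix2}. Letting $\lambda\to0$ gives $\lo_a(c)\ge\phi_a(c;Q,Q')$. Thus $\lo_a(c)=\up_a(c)$.

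Since $\bar\mu_a^{\emptyset}=1>\mu_1$, these cases prove (i) and (ii), together with their versions for $J$ sources.

For (iii), a pair in $\cR_a$ with $m(Q)\ge\mu_1$ has $m(Q')\ge\mu_1-L_a$, which gives one inequality. Conversely, let $Q$ and $Q'$ attain $\Kinf(\nu_a,\mu_1)$ and $\Kinf(\nu'_a,\mu_1-L_a)$. By \eqref{eq:mix1}, their means are $\mu_1$ and $\max(\mu'_a,\mu_1-L_a)$. Since $\mu'_a\le\mu_a+L_a<\mu_1+L_a$, this pair lies in $\cR_a$, and it attains the stated value.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We show that the information constraint of each alternative holds in probability, and not only in expectation.

\begin{lemma}\label{lem:path}
Let $(Q,Q')\in\cR_a$ with $m(Q)>\mu_1$, and suppose that $k_0:=\KL(\nu_a,Q)$ and $k_j:=\KL(\nu_a^{(j)},Q^{(j)})$, $1\le j\le J$, are finite. Put $I_T:=N_a(T)k_0+\sum_jN_a^{(j)}k_j$. For a consistent algorithm and $\epsilon\in(0,1)$,
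\[
\Pb\big(I_T\le(1-\epsilon)\ln T\big)\to0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a subsequence of $\cT$ that realizes the lower limit and along which $(N_a(T),N'_a)/\ln T$ converges in law to some $(Y,C)$ in $[0,\infty]^{1+J}$. Fix an alternative as in Lemma~\ref{lem:path}. The map $(y,c)\mapsto yk_0+\sum_jc_jk_j$ is continuous with values in $[0,\infty]$. By the lemma and the portmanteau theorem, the closed set
\[
\Big\{(y,c):yk_0+\sum_jc_jk_j\ge1\Big\}
\]
has probability one under the limit law. It therefore contains the support of that law.

The support does not depend on the alternative, so each of its points satisfies all these constraints at once. Hence $Y\ge\lo_a(C)$ almost surely. Fatou's lemma for convergence in law concludes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

Write $\tilde\Pb$ and $\tilde\E$ for the instance in which the laws of arm $a$ are replaced by $(Q,Q')$. It is admissible, and arm $1$ is suboptimal in it. The algorithm and the source policy are the same in both instances. The log-likelihood ratio $\Lambda$ of the observed history, of $\Pb$ against $\tilde\Pb$, is therefore the sum of the log-likelihood ratios of the entries read from the streams of arm $a$.

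Number these streams $j=0,\dots,J$, and let $\Lambda_{j,n}$ be the log-likelihood ratio of the first $n$ entries of stream $j$. Put
\[
G:=\sum_{j=0}^J\ \sup_{n\ge0}\big(\Lambda_{j,n}-(1+\epsilon)nk_j\big).
\]
Under $\Pb$, a term with $k_j>0$ is almost surely finite by the law of large numbers, and a term with $k_j=0$ is zero. The variable $G$ does not depend on $T$, and $\Lambda\le(1+\epsilon)I_T+G$.

Let $\mathcal E:=\{\Lambda\le(1-\epsilon^2/2)\ln T,\ N_1(T)\ge T/2\}$. A change of measure, Markov's inequality and consistency give
\[
\Pb(\mathcal E)\le T^{1-\epsilon^2/2}\,\tilde\Pb(N_1(T)\ge T/2)\le2T^{-\epsilon^2/2}\,\tilde\E[N_1(T)]\to0.
\]
Finally,
\[
\Pb\big(I_T\le(1-\epsilon)\ln T\big)\le\Pb(\mathcal E)+\Pb\big(N_1(T)<T/2\big)+\Pb\big(G>\tfrac12\epsilon^2\ln T\big).
\]
The second term tends to zero by consistency on the true instance, and the third because $G$ is finite.\qed

\end{document}
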